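# How Smoothly Can Man Escape the Lion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Rado's *Lion versus Man* game in a closed disk, with equal maximum speeds. Ibragimov, Khoussainov and Pauly showed that Man has a computable non-deterministic winning strategy with smooth trajectories. We determine how far this can be strengthened on the Hölder scale. Let $0<\beta\le1$ and let $H\ge3$ be nondecreasing. We give an exact integral test for whether Man can win while the $\beta$-Hölder constant of his velocity on $[0,t]$ is $O(H(t))$. The critical growth is polynomial for $\beta\le1/2$, and jumps to $\exp(t^{2+o(1)})$ for $\beta>1/2$. The lower bounds hold for arbitrary strategies. For computable data, the upper bounds are attained by computable non-deterministic strategies with smooth trajectories.

## 1 Introduction

### 1.1 Background

In Rado's game, Pursuer (the lion) and Evader (the man) move in a closed disk with speed at most $1$. Besicovitch showed that Evader can avoid capture forever by running along a polygonal line (see [8]). Ibragimov, Khoussainov and Pauly [6] turned this into a computable non-deterministic strategy, and then rounded its corners to make the trajectories smooth [6, Section 4.1]. Their construction gives no bounds on the derivatives.

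Some deterioration with time is unavoidable. Croft [4] proved that Pursuer wins if Evader's path has uniformly bounded curvature (see also the account in [3]). This is the closest earlier result that we know. It leaves open how fast the curvature must grow, and what happens under weaker regularity assumptions. Related quantitative work concerns the time needed to approach Evader [2] and total curvature under simple pursuit [1].

Our proofs treat Evader's heading as a price on which Pursuer can bet. Takeuchi, Kumon and Takemura [9] and Vovk [10] showed that a gambler profits from a continuous non-constant price unless it has the variation exponent of Brownian motion. From that work we borrow the idea of betting on grid crossings at many scales. We also use the classical strategy of staying on Evader's radius [8], projection onto the arena as in [6], and delayed strategies as in [3].

### 1.2 Contributions

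For $0<\beta\le1$ and nondecreasing $H:[0,\infty)\to[3,\infty)$, put
$$
I_\beta(H)=\begin{cases}
\displaystyle\int_0^\infty H(t)^{-1/(3\beta)}\,dt&\text{if }\beta<1/2,\\[3mm]
\displaystyle\int_0^\infty \Big(\frac{\ln H(t)}{H(t)^2}\Big)^{1/3}dt&\text{if }\beta=1/2,\\[3mm]
\displaystyle\int_0^\infty \frac{t}{\ln H(t)}\,dt&\text{if }\beta>1/2.
\end{cases}
$$

**1.** In Section 2 we prove that if $I_\beta(H)=\infty$, then no winning strategy keeps the $\beta$-Hölder constant of Evader's velocity on $[0,t]$ within $O(H(t))$ in every play (Theorem 3). No computability assumption is made.

**2.** In Section 3 we prove the converse (Theorem 8). The strategy has smooth trajectories, and it is computable non-deterministic when the data are computable.

Some instances of the test follow, with $H$ specified for large $t$.

| Exponent | Growth $H(t)$ | Evader can win exactly when |
|---|---|---|
| $\beta<1/2$ | $t^{3\beta}(\ln t)^\gamma$ | $\gamma>3\beta$ |
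| $\beta=1/2$ | $t^{3/2}(\ln t)^\gamma$ | $\gamma>2$ |
| $1/2<\beta\le1$ | $\exp(t^2(\ln t)^\gamma)$ | $\gamma>1$ |

In particular, every winning strategy with smooth trajectories, including that of [6], has a play in which the acceleration is not $O(\exp(t^2\ln t))$. For unit speed paths, Croft's setting corresponds to $\beta=1$ and constant $H$.

### 1.3 Strategies and their regularity

We identify the plane with $\mathbb C$, write $z\cdot z'$ for the real inner product, and put $e(\theta)=e^{i\theta}$. Fix a closed disk $D$ and distinct initial positions $x_0,y_0\in D$. A *trajectory* is a $1$-Lipschitz map $[0,\infty)\to D$ starting at the player's initial position. We write $x$ for Pursuer's trajectory and $y$ for Evader's, and put
$$v=\dot y,\qquad w=y-x.$$

**Definition 1** (see [3]). A *strategy* for Evader is a map $F$ from Pursuer's trajectories to Evader's such that $F(x)|_{[0,t]}$ depends only on $x|_{[0,t]}$. It is *winning* if $F(x)(t)\ne x(t)$ for all $x$ and $t$.

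**Definition 2.** Let $[y]_{\beta,t}$ be the least $h$ such that $y$ is $C^1$ on $[0,t]$ and $|v(s)-v(s')|\le h|s-s'|^\beta$ there, or $\infty$ if there is none. A strategy is *$(\beta,H)$-regular* if for every play there is a constant $C$ with $[y]_{\beta,t}\le CH(t)$ for all $t$.

Adapting [6], we call a strategy *piecewise-blind* if Evader observes Pursuer at a sequence of times tending to infinity, and at each of them commits to a motion until the next. It is *computable non-deterministic* if an algorithm selects the motions from rational approximations to the positions observed so far. The selection may depend on the approximations, and every possible selection must win. Fixing one selection for each history gives a strategy in the sense of Definition 1.

## 2 Evaders that are too smooth

**Theorem 3.** *If $I_\beta(H)=\infty$, then no $(\beta,H)$-regular strategy is winning.*

Suppose that $F$ is regular and winning. We first make the constant in Definition 2 uniform. There are a finite initial piece of a Pursuer trajectory and a constant $C$ that works for all its extensions. Otherwise, successive extensions would violate the bound for $C=1,2,\dots$, and their union would contradict regularity.

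We restart the game at the end of this piece, and rescale space and time by a common factor. This replaces $H(t)$ by a function $C'H(c't+c'')$ and preserves divergence. So we may assume that
$$D\subseteq\{z:1\le|z|\le3,\ |\arg z|\le1/20\}$$
and that $F$ takes values in
$$Y=\{y:[y]_{\beta,t}\le H(t)\text{ for all }t\}.$$
In this section $C$ and $c$ denote positive constants depending only on $\beta$, and $a=100/\beta$.

### 2.1 An auxiliary game

In the auxiliary game, Evader follows some $y\in Y$, and Pursuer may leave the disk and react instantly. Formally, a *plan* assigns to each $y\in Y$ a $1$-Lipschitz path $x_y$ in $\mathbb C$ starting at $x_0$, such that $x_y|_{[0,t]}$ depends only on $y|_{[0,t]}$.

Say that Pursuer is *$\delta$-ready* at time $t>0$ if
$$H(t+1)\le1/\delta,\qquad |w|\le\delta^{a-5},\qquad\text{and either }\ |v|\le\tfrac12\ \text{ or }\ w\cdot v\le-\delta^{a+1}.$$
Two instantly reacting strategies cannot always be played against each other [3]. The next lemma deals with this.

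**Lemma 4.** *Let $E$ be a finite set of sufficiently small positive numbers. Suppose that under some plan, for every $y\in Y$, Pursuer becomes $\delta$-ready for some $\delta\in E$. Then $F$ is not winning.*

*Proof.* Let $\Pi$ be the nearest point projection onto $D$, which is $1$-Lipschitz. Put $\varepsilon=\min_{\delta\in E}\delta^{a+1}/4$. Recursion over intervals of length $\varepsilon$ gives paths $\xi,y$ with
$$y=F(\Pi\circ\xi),\qquad \xi(t)=x_y(\max\{t-\varepsilon,0\}).$$
Let the plan be $\delta$-ready at time $t$, and put $\ell=\delta^{a-12}$. If $w\cdot v\le-\delta^{a+1}$, then
$$|w+\ell v|^2\le\delta^{2a-10}-2\delta^{2a-11}+\ell^2\le\ell^2(1-\delta^{13}).$$
The final bound also holds if $|v|\le1/2$. Since $|\xi(t)-x_y(t)|\le\varepsilon$, we get
$$|y(t)+\ell v(t)-\xi(t)|\le\ell(1-\delta^{13}/4).$$

We redefine $\xi$ after time $t$, while Evader continues to use $F$ against $\Pi\circ\xi$. Put
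$$s_m=t+\ell(1-2^{-m}),\qquad p_m=y(s_m)+2^{-m}\ell\, v(s_m).$$
The point $p_m$ is determined by the play up to $s_m$, because $v(s_m)$ is a left derivative. On $[s_m,s_{m+1}]$, give $\xi$ the velocity $u_m=(p_m-\xi(s_m))/(2^{-m}\ell)$. Then $|u_0|\le1-\delta^{13}/4$, and the Hölder bound gives
$$|u_{m+1}-u_m|=\frac{|p_{m+1}-p_m|}{2^{-m-1}\ell}\le\frac2\delta\,(2^{-m-1}\ell)^\beta .$$
These increments sum to at most $C\delta^{87}$, so $|u_m|\le1$ by induction. Finally $|\xi(s_m)-y(s_m)|\le2^{1-m}\ell$. Hence $\xi(t+\ell)=y(t+\ell)\in D$, and $\Pi\circ\xi$ catches Evader. ∎

### 2.2 Approach and attack

Pursuer alternates between two manoeuvres. The first keeps him on the segment from the origin to Evader.

**Lemma 5** (approach). *Suppose that $w=\lambda y$ with $0<\lambda\le1$. Pursuer can maintain this form, with $\lambda$ decreasing, for as long as $\lambda>0$. He can do so in such a way that over any interval of length $T$,*
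$$(\text{increase of }|x|)\cdot(\text{increase of }\ln(1/\lambda))\ge T^2/6.$$

*Proof.* Put $r=|y|$, $k=1-\lambda$ and $R=kr=|x|$. Pursuer follows the differential equation
$$\dot R=\sqrt{1-k^2+k^2\dot r^2},$$
which has a unique solution while $k<1$. His tangential speed is at most $k\sqrt{1-\dot r^2}$, so his speed is at most $1$. Since $\dot R>k|\dot r|$,
$$r\dot k=\dot R-k\dot r=\frac{1-k^2}{\dot R+k\dot r}\ge\frac{\lambda}{2\dot R}.$$
Thus $\frac d{dt}\ln(1/\lambda)\ge1/(6\dot R)$. Now apply the Cauchy–Schwarz inequality. ∎

In the second manoeuvre, Pursuer moves slightly off this segment, to the side towards which Evader is running. This pushes Evader outwards at a speed of order $\alpha$. Evader can make Pursuer fall behind by changing sides, but has to head outwards while doing so.

**Lemma 6** (attack). *There are $\alpha_0,\delta_0>0$, depending only on $\beta$, with the following property. Put $S=2$ if $\beta\le1/2$, and $S=1+12/\alpha_0$ otherwise. Suppose that $w=\delta^ay$ at a time $t_0>0$, and let $h\ge H(t_0+S+3)$.*

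1. *If $\beta>1/2$ and $\delta\le\min\{\delta_0,(4h)^{-1/(2\beta-1)}\}$, then Pursuer can become $\delta$-ready.*
2. *Let $\beta\le1/2$ and $\delta=e^{-1/\alpha}$ with $0<\alpha\le\alpha_0$. Assume $h\le\alpha^{-3\beta}$ if $\beta<1/2$, and $h^2\le\alpha^{-3}\ln(1/\alpha)$ if $\beta=1/2$. Then within time $3$, Pursuer can either become $\delta$-ready, or reach a position $w=\lambda y$ with $\delta^a\le\lambda\le\delta^{a-1}$ in which $|x|$ has increased by at least $c\alpha$.*

*Proof.* We take $\alpha_0\le10^{-3}$ sufficiently small, and then $\delta_0$ sufficiently small. In case 1 put $\alpha=\alpha_0$. In both cases $h\le1/\delta$.

The motion below keeps $|w|\le\delta^{a-5}$, and Pursuer stops if he becomes ready. So we may assume throughout that
$$|v|>1/2,\qquad w\cdot v>-\delta^{a+1}.\tag{1}$$
Call a Lipschitz path $z$ *affordable* if $\dot z\cdot v\ge|\dot z|^2$ almost everywhere. If $w$ is a sum of two affordable paths, then $|\dot w|^2\le2\dot w\cdot v$, and so $|\dot x|=|v-\dot w|\le1$.

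**Step 1: following the heading.** Write $v=|v|e(\theta)$ with $\theta$ continuous, and put $\varphi=\theta-\arg y$, where $|\varphi(t_0)|\le\pi$. By (1) and the Hölder bound,
$$\text{changing }\theta\text{ by an amount }\vartheta\le1\text{ takes time at least }\big(\vartheta/(4h)\big)^{1/\beta}.\tag{2}$$
Let $\Delta=1/100$ if $\beta<1/2$, and $\Delta=\delta$ otherwise. Let $t_{n+1}$ be the first time after $t_n$ with $|\theta-\theta(t_n)|=\Delta$. These *crossings* are separated by at least
$$s=\big(\Delta/(4h)\big)^{1/\beta}\ge\delta^{3/\beta}.$$
Let $\hat\theta$ start at $\theta(t_0)$, move linearly from $\theta(t_{n-1})$ to $\theta(t_n)$ during $[t_n,t_n+s]$ for each $n\ge1$, and be constant otherwise. Put $\hat\varphi=\hat\theta-\arg y$. Then
$$|\hat\varphi-\varphi|\le2\Delta,\qquad|\hat\theta'|\le\Delta/s,\qquad|\hat\varphi'|\le|\hat\theta'|+1.$$

**Step 2: the main phase.** Fix an even continuous $\chi\ge0$, supported in $[-1/2,1/2]$, with $\int\chi(u)\cos u\,du=2$. Put
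$$G(u)=i-i\int_{-\infty}^u\chi(u')e(u')\,du'.$$
Then $|G|\le4$. Also $G(u)=i$ for $u\le-1/2$, and $G(u)=-i$ for $u\ge1/2$. With $\kappa=\min\{t-t_0,1\}$, define
$$Z=1+\alpha\kappa G(\hat\varphi),\qquad \dot\lambda/\lambda=4\alpha\Delta\,\chi(\hat\varphi)|\hat\varphi'|,\qquad\lambda(t_0)=\delta^a.$$
Pursuer maintains
$$w=\lambda Zy-Q$$
until $t=t_0+S$ or $\lambda=\delta^{a-1}$, whichever comes first.

Here $Q=0$ unless $\beta=1/2$. In that case $Q$ is supplied by Claim 7 below. In all cases $Q(t_0)=0$, the path $-Q$ is affordable, and
$$|Q|\le\delta^{a-4},\qquad Q\cdot v\ge-\delta^{a+1}.\tag{3}$$

We check that $\lambda Zy$ is affordable. Its derivative is
$$\lambda Zv+\lambda\alpha\dot\kappa G(\hat\varphi)y+\lambda Wy,\qquad W=\alpha\kappa G'(\hat\varphi)\hat\varphi'+(\dot\lambda/\lambda)Z.$$
The inner product of the first two terms with $v$ is at least $\lambda\big((1-4\alpha)/4-12\alpha\big)\ge\lambda/5$.

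For the third term, note that $(Wy)\cdot v=|y||v|\,W\cdot e(\varphi)$ and
$$|G'(\hat\varphi)\cdot e(\varphi)|=\chi(\hat\varphi)|\sin(\hat\varphi-\varphi)|\le2\Delta\chi(\hat\varphi).$$
If $\chi(\hat\varphi)\ne0$, then $|\varphi|\le0.52$ and $Z\cdot e(\varphi)\ge1/2$. The choice of $\dot\lambda$ therefore gives $W\cdot e(\varphi)\ge0$. Finally, the squared norm of the derivative is at most $C\lambda^2/s^2\le\lambda/5$, as required.

**Step 3: Evader is pushed outwards.** By (1) and (3), we have $Z\cdot e(\varphi)\ge-4\delta$. By continuity, $|\varphi|<2$ throughout. If $|\varphi|>1$, then
$$Z\cdot e(\varphi)=\cos\varphi-\alpha\kappa|\sin\varphi|,$$
so $\cos\varphi\ge\alpha\kappa/2-4\delta$. Thus the radial speed $\frac d{dt}|y|=|v|\cos\varphi$ is always at least $\alpha\kappa/4-4\delta$. It is at least $1/4$ when $|\varphi|\le1$.

Let $\mu$ be the time spent with $|\varphi|\le1$ in the main phase. Then $|y|$ increases by at least $\mu/4-4\delta S$. If the phase lasts the full time $S$, then $|y|$ also increases by at least $\alpha(S-1)/4-4\delta S$.

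Put $J=\Delta\int\chi(\hat\varphi)|\hat\theta'|\,dt$, the integral being over the main phase. Then $J\le C\Delta^2\mu/s$. If the phase ends because $\lambda=\delta^{a-1}$, then
$$\ln(1/\delta)\le4\alpha J+C\alpha S.\tag{4}$$

In case 1 we have $\Delta^2/s=(4h\delta^{2\beta-1})^{1/\beta}\le1$. So $J\le CS$, and (4) fails for small $\delta_0$. A full phase would increase $|y|$ by at least $3-4\delta S>2$, which is also impossible. Hence Pursuer becomes ready.

In case 2 we have
$$J\le C\mu/\alpha^3+1.\tag{5}$$
For $\beta<1/2$ this holds because $s\ge c\alpha^3$. For $\beta=1/2$ it is part of Claim 7. Since $\ln(1/\delta)=1/\alpha$, inequalities (4) and (5) together imply $\mu\ge c\alpha$. So however the phase ends, $|y|$ has increased by at least $c\alpha$.

**Step 4: the return, in case 2.** Freeze $\lambda$ and $Z$. If $\beta=1/2$, use Claim 7 to reduce $|Q|$ to at most $\delta^{a+1}$ in time $\delta^{22}$. Then move $Z$ linearly to $1$ and $Q$ linearly to $0$ in time $\sqrt\alpha$. During this last motion $|\dot w|\le C\lambda$ and
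$$\dot w\cdot v\ge\lambda\big((1-4\alpha)/4-12\sqrt\alpha\big)-\delta^{a+1}/\sqrt\alpha\ge\lambda/8,$$
so $w$ is affordable. Moreover, (1) gives $\cos\varphi\ge-5\alpha$.

The return therefore decreases $|y|$ by at most $\delta^{22}+5\alpha^{3/2}$. At both ends of the attack $|x-y|\le3\delta^{a-1}$. For small $\alpha_0$, the net increase of $|x|$ is at least $c\alpha$. ∎

### 2.3 The critical exponent

For $\beta=1/2$, the estimate $J\le C\Delta^2\mu/s$ misses (5) by a factor $\ln(1/\alpha)$. Pursuer recovers this factor with a side bet.

Call a sequence $\sigma\in\{-1,1\}^N$ *rough* if
$$V(\sigma):=\max_{\mathcal P}\sum_{I\in\mathcal P}\Big(\sum_{n\in I}\sigma_n\Big)^2\ge N\ln\ln N,$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,N\}$ into intervals. Lewko and Lewko [7, Theorem 2] proved that for independent fair signs, $V/(2N\ln\ln N)\to1$ in probability. So for large $N$, at least $6/7$ of all sequences are rough.

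**Claim 7.** *In case 2 of Lemma 6 with $\beta=1/2$, Pursuer can choose $Q$, with $Q(t_0)=0$ and $-Q$ affordable, so that the following holds unless he becomes ready. Inequalities (3) and (5) are satisfied, and $|Q|\le\delta^{a+1}$ at time $\delta^{22}$ after the main phase.*

*Proof.* Here $a=200$ and $\Delta=\delta$. The number of crossings is at most $2/s=32h^2/\delta^2\le\delta^{-3}$. The *sign* of the $n$th crossing is the sign of $\theta(t_n)-\theta(t_{n-1})$.

**Step 1: the bet.** Let $N=\lfloor\delta^{-1/2}\rfloor$. Divide the main phase into *blocks* $[t_{mN},t_{(m+1)N}]$, the last of which may be incomplete. A block is *central* if $|\varphi|\le3/4$ at its start. Within a block, $\varphi$ differs from its starting value by at most $N\delta+1/10<1/5$. Hence $\chi(\hat\varphi)$ vanishes outside central blocks, and $|\varphi|\le1$ inside them.

Give a central block the *factor* $1/2$ if its $N$ signs form a rough sequence, and $4$ otherwise. Under fair signs the expected factor is at most $1$.

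Let $X_n$ be the product of the factors of the central blocks completed by $t_n$. If $t_n$ is interior to a central block, multiply this by the conditional expectation of that block's factor given the signs so far. Then $X_0=1$. The two possible values $X_n^\pm$ of $X_{n+1}$ are known at time $t_n$, and $X_n^++X_n^-\le2X_n$.

**Step 2: turning the bet into a motion.** Put $f=\delta^{a+5}$ and $K_n=f(\cos\delta)^nX_n$. Let $P_{-1}=0$, and define vectors $P_n$ by
$$P_n\cdot e(\theta(t_n)\pm\delta)=f(\cos\delta)^{n+1}X_n^\pm .$$
Then $P_n\cdot e(\theta(t_n))\le K_n$, and $K_n=P_{n-1}\cdot e(\theta(t_n))$ for $n\ge1$. Also $P_n\cdot e(\theta(t))\ge0$ on $[t_n,t_{n+1}]$.

During $[t_n,t_n+\delta^{22}]$, which ends before $t_{n+1}$, Pursuer changes $Q$ linearly by
$$d=P_n-P_{n-1}-2f\,e(\theta(t_n)).$$
At other times $Q$ is constant. Note that $d\cdot e(\theta(t_n))\le-f$, including for $n=0$.

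Suppose that $K_0,\dots,K_n<\delta^{a-2}$. Then $|P_n|\le K_n(1+\cot\delta)\le2\delta^{a-3}$, and $|d|\le\delta^{a-4}$. By (2), the heading varies by at most $\delta^{10}$ while $Q$ changes. So
$$-d\cdot v\ge f/4\ge|d|^2/\delta^{22},$$
which says that $-Q$ is affordable.

At any time, $Q$ is a convex combination $P$ of $P_{n-1}$ and $P_n$, plus an error of norm at most $2f(\delta^{-3}+2)\le\delta^{a+1}/2$. We have $P\cdot e(\theta)\ge-f$, so (3) holds. When the main phase ends, Pursuer interrupts any change in progress and makes a last change $d=-P-2fe(\theta)$. It is affordable for the same reason, and it leaves only the error term.

If $K_n\ge\delta^{a-2}$ for the first time, then at time $t_n$
$$w\cdot v\le4\delta^{a-1}-K_n/2+\delta^{a+1}\le-\delta^{a+1},$$
so Pursuer is ready. We may therefore assume that for all $n$,
$$X_n\le\delta^{-7}e^{n\delta^2}\le\exp(7/\alpha+32h^2)\le\exp(\alpha^{-4}).$$

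**Step 3: counting.** Let $B$ be the number of completed central blocks, of which $B'$ are rough. Then $2^{2B-3B'}\le\exp(\alpha^{-4})$, so $B\le\frac32B'+\alpha^{-4}$.

Applying (2) to the intervals of a partition shows that a rough block lasts at least
$$\frac{\delta^2N\ln\ln N}{16h^2}\ge\frac{N\delta^2\alpha^3}{32},$$
because $\ln\ln N\ge\frac12\ln(1/\alpha)$. Thus $N\delta^2B'\le32\mu/\alpha^3$. Each central block contributes at most $CN\delta^2$ to $J$, so
$$J\le CN\delta^2(B+1)\le C\mu/\alpha^3+1.\qquad∎$$

### 2.4 Proof of Theorem 3

We describe a plan. Pursuer runs to the origin and waits until time $4$, so that $\lambda=1$. Recall that $|x|\le3$ whenever $w=\lambda y$ with $0<\lambda\le1$. We take $\alpha_0$ and $\delta_0$ small enough that Lemma 4 applies to the numbers $\delta_j$ below.

*The case $\beta>1/2$.* For $j\ge2$, put
$$h_j=H(2^{j+1}+S+3),\qquad\delta_j=\min\{\delta_0,(4h_j)^{-1/(2\beta-1)}\}.$$
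During $[2^j,2^{j+1}]$, Pursuer approaches as in Lemma 5. If $\lambda$ reaches $\delta_j^a$, he attacks and becomes ready. Otherwise $|x|$ increases by at least
$$\frac{4^j}{6a\ln(1/\delta_j)}\ge \frac{c\,4^j}{\ln h_j}.$$
These numbers have infinite sum because $I_\beta(H)=\infty$.

*The case $\beta\le1/2$.* Pursuer plays rounds $j=1,2,\dots$, each of length at most $4$. Put $h_j=H(4j+6)$ and $\delta_j=e^{-1/\alpha_j}$, where
$$\alpha_j=\min\{\alpha_0,h_j^{-1/(3\beta)}\}\ \text{ if }\beta<\tfrac12,\qquad
\alpha_j=\min\Big\{\alpha_0,\Big(\frac{\ln h_j}{3h_j^2}\Big)^{1/3}\Big\}\ \text{ if }\beta=\tfrac12.$$
These values satisfy the hypotheses of Lemma 6(2). They are nonincreasing, so round $j$ starts with $\lambda\ge\delta_j^a$.

In round $j$, Pursuer approaches for time at most $1$, and attacks if $\lambda$ reaches $\delta_j^a$. If it does not, $|x|$ increases by at least $\alpha_j/(6a)$ by Lemma 5. If it does, he either becomes ready or increases $|x|$ by at least $c\alpha_j$. Again $\sum\alpha_j=\infty$ because $I_\beta(H)=\infty$.

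In both cases Pursuer becomes $\delta_j$-ready for some $j$ bounded independently of $y$. By Lemma 4, $F$ is not winning. ∎

## 3 Extracting the smoothest winning strategies

**Theorem 8.** *If $I_\beta(H)<\infty$, then Evader has a piecewise-blind winning strategy whose trajectories are $C^\infty$, have unit speed, and satisfy $[y]_{\beta,t}\le CH(t)$ with one constant $C$ for all plays. If $D$, $x_0$, $y_0$, $\beta$ and the sequence $H(0),H(1),\dots$ are computable, then the strategy is computable non-deterministic.*

### 3.1 Steering by a potential

Evader always has velocity $v=e(\theta)$. Call $w\cdot e(\theta)$ the *gap*. It does not decrease while Evader runs straight, and Evader is not caught while it is positive.

Evader opens with a smooth curve in $D$ of length at most $|y_0-x_0|/4$. The curve ends at an interior point, with a straight piece in the direction $y_0-x_0$. The gap is then at least $|y_0-x_0|/2$.

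We change coordinates, and rescale space and time by a common rational factor, so that now $y=2i$, $\theta=0$ and $\{|z|\le3\}\subseteq D$. Fix a rational $g_0\in(0,1]$ below the guaranteed gap. In this section, constants may depend on $\beta$ and the initial data.

**Lemma 9.** *Suppose that the gap is at least $\Phi$. Let $\Phi^\pm\ge0$, $\eta>0$, $s>0$ and $0<\Delta\le1$ satisfy*
$$\Phi^++\Phi^-+4\eta\le2\Phi\cos\Delta,\qquad \Delta^2s/2\le\eta.$$
*Then Evader can select a sign and turn smoothly from $\theta$ to $\theta\pm\Delta$ in time $s$, without being caught, so that the new gap is at least $\Phi^\pm$. The sign can be computed non-deterministically, and $|\dot\theta|\le C\Delta/s$ during the turn.*

*Proof.* We have $e(\theta+\Delta)+e(\theta-\Delta)=2\cos\Delta\;e(\theta)$. So at least one sign satisfies $w\cdot e(\theta\pm\Delta)>\Phi^\pm+\eta$. Evader tests both strict inequalities in parallel and takes the first to be confirmed.

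The turn follows a rescaled copy of a fixed computably smooth increasing function whose derivatives all vanish at both ends. During the turn, the component of $w$ along the final heading decreases at rate at most $1-\cos\Delta\le\Delta^2/2$. It therefore stays above $\Phi^\pm$. ∎

Pursuer may control which sign is selected. However, the gap never exceeds the diameter of $D$, so he cannot produce a sequence of signs on which $\Phi$ becomes large. We design $\Phi$ to be large on every sequence that would be bad for Evader. This is the potential method of Erdős and Selfridge [5].

**Proposition 10.** *Let $0<\beta\le1/2$, and let $\alpha_0\ge\alpha_1\ge\cdots$ be powers of $1/2$ with $\sum_j2^j\alpha_j\le1/10$. After the opening, Evader has a piecewise-blind winning strategy with smooth trajectories, played in stages $j=0,1,\dots$. Stage $j$ lasts at least $2^j$, and within it*
$$|v(t)-v(t')|\le C\Big(\frac{\Lambda_j|t-t'|}{\alpha_j^3}\Big)^\beta,\qquad|\dot v|\le\exp(C2^j/\alpha_j).\tag{6}$$
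*Here $\Lambda_j=1$ if $\beta<1/2$, and $\Lambda_j=\ln(1/\alpha_j)$ if $\beta=1/2$. The constant $C$ does not depend on $(\alpha_j)$. If the initial data, $\beta$ and $(\alpha_j)$ are computable, then the strategy is computable non-deterministic.*

*Proof.* **Step 1: the shape of a stage.** In stage $j$, write $\alpha=\alpha_j$ and $n=2^j/\alpha$. The stage starts with gap at least $g_j$, where $g_{j+1}=g_je^{-8n}$. Since $n$ at least doubles from one stage to the next, $g_{j+1}\ge g_0e^{-16n}$. So there is an integer constant $C_1$ such that
$$K=C_1n,\qquad\Delta=2^{-K}$$
satisfy $\Delta\le\alpha g_{j+1}/8$.

Let $L=6$ if $\beta<1/2$, and $L=6+2\lceil\log_2(K+1)\rceil$ if $\beta=1/2$. Since $n\le\alpha^{-2}$, we have $L\le C\Lambda_j$. Put
$$p=2e^{-L/2}\le\tfrac1{10},\qquad\tau=\frac{\alpha^3}{C_2L},\qquad s=\tau\Delta^{1/\beta},$$
where the integer constant $C_2\ge1$ is fixed in Step 4.

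The stage consists of $n$ *cycles*. At the start of a cycle, Evader picks a rational $\nu$ within $\alpha$ of an argument of $y$, with $|\theta-\nu|\le4$. Put $\varphi=\theta-\nu$. The cycle has two parts:

- *The walk.* While $|\varphi|<\pi/2-2\alpha$, Evader makes a *step*. This is a turn by $\pm\Delta$ in time $s$, followed by the pauses described below.
- *The run.* Evader then runs straight for time $\alpha$.

In a *pause*, Evader runs straight. Every turn is followed by a pause of length $\tau L\Delta^2$.

For each level $k=0,\dots,K$, cut the steps of the whole stage into consecutive *passages*. A passage ends when $\theta$ first differs by $2^{-k}$ from its value at the start of that passage. It is *fast* if it has at most $4^{K-k}/L$ steps, and *slow* otherwise. The last step of a fast passage of level $k$ has an additional pause of length $\tau2^{-k/\beta}$.

Since $4^{-k}\ge2^{-k/\beta}$, it follows that
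$$\text{every completed passage of level }k\text{, with its pauses, lasts at least }\tau2^{-k/\beta}.\tag{7}$$

**Step 2: the potential.** Let $m$ be the number of steps made so far in the stage, and put $A=m\Delta^2$.

Let $U(\varphi)=\cos((1+\alpha/2)\varphi)$. During a nonempty walk $|\varphi|\le\pi/2-\alpha$, so $U(\varphi)\ge\alpha/5$. Start the stage with $M=g_j/2$, and at each step replace $M$ by
$$M^\pm=Me^{\alpha\Delta^2/4}\,\frac{U(\varphi\pm\Delta)}{U(\varphi)}.$$
Concavity of $\ln\cos$ gives $\cos((1+\alpha/2)\Delta)\le e^{-\alpha\Delta^2/2}\cos\Delta$. Hence
$$M^++M^-\le2Me^{-\alpha\Delta^2/4}\cos\Delta.\tag{8}$$

A simple random walk reaches distance $q$ within $q^2/L$ steps with probability at most $2e^{-L/2}$, by the maximal form of Hoeffding's inequality. So under fair signs, a passage is fast with probability at most $p$. Give a passage the factor $2$ if it is fast, and $1-2p$ if it is slow. The expected factor is at most $1$.

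Let $X_k$ be the product of the factors of the completed passages of level $k$. If a passage is partly complete, multiply this by the conditional expectation of its factor. This expectation is a finite sum, so it is computable. Initially $X_k=1$, and at each step $X_k^++X_k^-\le2X_k$.

Evader selects the signs by Lemma 9, with
$$\Phi=M+\frac{g_j(\cos\Delta)^m}{2(K+1)}\sum_{k=0}^KX_k,\qquad\eta=\frac{\alpha\Delta^2M}{16}.$$
Initially $\Phi=g_j$. The first inequality required by Lemma 9 follows from (8). The second holds whenever $M\ge g_{j+1}$, because $s\le\Delta\le\alpha g_{j+1}/8$.

In Steps 3 and 4 we prove the following, by induction over the steps of the play:

> $(*)$ The gap between turns is at least $\Phi$, and the walks of stage $j$ have so far taken total time at most $2^j\alpha$.

**Step 3: Evader stays in the disk.** Consider a cycle that starts at $y_*$ and whose walk takes time $b$. The velocity $v$ of its run has $\pi/2-2\alpha\le|\varphi|\le4$, so
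$$y_*\cdot v\le3\alpha|y_*|.\tag{9}$$
If $|y_*|\ge1$, it follows that $|y|\le|y_*|+4\alpha^2+b$ throughout the cycle.

If the walk is nonempty, then also $y_*\cdot v\ge0$. In that case $|y|\ge|y_*|-b$ until the next nonempty walk begins. Before the first nonempty walk, $|y|\ge2$.

Now sum over cycles, using $n\alpha^2=2^j\alpha$. As long as $(*)$ has held, we have
$$2-\sum_j2^j\alpha_j\le|y|\le2+5\sum_j2^j\alpha_j.$$
In particular $1\le|y|\le3$.

**Step 4: the walks are short.** Assume $(*)$ up to the next step. Consider a cycle with a nonempty walk, and let $b$ be the walking time of the preceding cycle. By (9), at the start of the cycle $y\cdot v\le10\alpha+b$. So at that moment
$$U(\varphi)\le\cos\varphi\le11\alpha+b.$$
For the first cycle of a stage, the bound $U\le11\alpha+b$ holds with $b=1$.

The ratios of values of $U$ telescope within a walk. Their product is at least
$$\frac{\alpha/5}{11\alpha+b}\ge e^{-5-b/\alpha}.$$
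The values of $b$ sum to at most $2$, and $1/\alpha\le n$. So both before and after the next step,
$$M\ge\tfrac12g_je^{\alpha A/4-7n}\ge g_{j+1}e^{\alpha A/4}.\tag{10}$$
Thus Lemma 9 applies, and after the turn the gap is again at least $\Phi$.

Consequently $\Phi$ is at most the diameter of $D$. By (10), this gives $A\le Cn/\alpha$. Since $(\cos\Delta)^m\ge e^{-A}$, it also gives $\log_2X_k\le Cn/\alpha$ for every $k$.

Let $f_k$ be the number of completed fast passages of level $k$. There are at most $L4^kA$ completed slow ones, and $1-2p\ge2^{-4p}$. Hence $\log_2X_k\ge f_k-4pL4^kA-1$, and
$$f_k\le4pL4^kA+Cn/\alpha.$$
By the choice of $L$, we have $p\sum_{k\le K}2^{k(2-1/\beta)}\le C$. So the total walking time, including the pauses of the new step, is at most
$$\tau A+\tau LA+\tau\sum_{k=0}^K2^{-k/\beta}f_k\le C\tau Ln/\alpha=\frac C{C_2}\,2^j\alpha .$$
This $C$ does not depend on $C_2$. Taking $C_2\ge C$ proves $(*)$.

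Since $A$ is bounded, the stage has finitely many steps. By (10), it ends with gap at least $g_{j+1}$. Its runs alone last $n\alpha=2^j$. So the play continues for all time, Evader stays in $D$, and Evader is never caught.

**Step 5: regularity.** We have $|\dot\theta|\le C\Delta/s\le e^{Cn}$, which is the second bound in (6).

For the first bound, let $t<t'$ lie in the stage, and put $\vartheta=|\theta(t')-\theta(t)|$. If $\vartheta<4\Delta$, then
$$t'-t\ge cs\vartheta/\Delta\ge c\tau\vartheta^{1/\beta}.$$
Otherwise, take the least $k\ge0$ with $4\cdot2^{-k}\le\vartheta$. The passages of level $k$ end on a grid of spacing $2^{-k}$, and three consecutive points of this grid lie strictly between $\theta(t)$ and $\theta(t')$. After the heading visits the first of them, its next arrival at the second ends a passage. So does its subsequent arrival at the third.

Thus $[t,t']$ contains a whole passage of level $k$ with its pauses. By (7),
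$$t'-t\ge\tau\min\{\vartheta/8,1\}^{1/\beta}.$$
Since $|v(t')-v(t)|\le\min\{\vartheta,2\}$, the first bound in (6) follows in both cases.

Finally, $\varphi$ is rational between turns, so the test $|\varphi|<\pi/2-2\alpha$ is decidable. All other quantities are computable from the data and the earlier choices. ∎

### 3.2 Proof of Theorem 8

Let $\rho$ be the rescaled unit of time, measured in original units. Put $h_j=H(\lfloor\rho(2^j-1)\rfloor)$. This is at most the value of $H$ when stage $j$ begins. We apply Proposition 10 with the exponent $\min\{\beta,1/2\}$. Let $C$ be an integer for which (6) holds, and put
$$\gamma_j=h_j^{-1/(3\beta)},\qquad\gamma_j=\Big(\frac{\ln h_j}{h_j^2}\Big)^{1/3},\qquad\gamma_j=\frac{C2^j}{\ln h_j}$$
for $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$ respectively. Since $I_\beta(H)<\infty$, Cauchy condensation gives $\sum_j2^j\gamma_j<\infty$.

The nonincreasing sequence $\gamma_j^*=\sup_{l\ge j}\gamma_l$ satisfies $\sum_j2^j\gamma^*_j\le2\sum_j2^j\gamma_j$. For computable data it is computable, because $\gamma_l=O(2^{-l})$.

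Choose nonincreasing integer powers of two $\alpha_j\in[\gamma^*_j,4\gamma^*_j]$. Then cap them by one small power of two, so that $\sum_j2^j\alpha_j\le1/10$. The cap changes only finitely many terms, so $\alpha_j\ge\gamma_j$ for all large $j$.

For these $j$, the $\beta$-Hölder constant of $v$ on stage $j$ is $O(h_j)$:

- If $\beta<1/2$, then $\alpha_j^{-3\beta}\le h_j$.
- If $\beta=1/2$, then $\alpha_j^{-3}\ln(1/\alpha_j)\le h_j^2$.
- If $\beta>1/2$, then $|\dot v|\le h_j$, so $|v(t)-v(t')|\le2h_j|t-t'|^\beta$.

The opening and the finitely many remaining stages contribute a constant that is independent of the play. An interval of length less than $1$ contains at most one boundary between stages, and we split it there. For longer intervals we use $|v(t)-v(t')|\le2$. Hence $[y]_{\beta,t}=O(H(t))$, uniformly over all plays. ∎

### 3.3 Evasion in a ball: do the thresholds change?

Theorems 3 and 8 settle the problem in the disk. The proof of Lemma 6 uses a planar fact: to reverse the direction of travel around the origin, Evader must at some moment head along the radius. In higher dimensions Evader can instead turn within the tangent space of a sphere.

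**Question.** What is the corresponding integral test in a ball of dimension at least $3$?

## References

1. S. Alexander, R. Bishop and R. Ghrist. Total curvature and simple pursuit on domains of curvature bounded above. arXiv:0909.4113.
2. L. Alonso, A. S. Goldstein and E. M. Reingold. "Lion and Man": upper and lower bounds. *ORSA Journal on Computing* 4(4), 1992.
3. B. Bollobás, I. Leader and M. Walters. Lion and man – can both win? arXiv:0909.2524.
4. H. T. Croft. "Lion and Man": a postscript. *Journal of the London Mathematical Society* 39:385–390, 1964.
5. P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A* 14:298–301, 1973.
6. G. Ibragimov, B. Khoussainov and A. Pauly. Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688.
7. A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783.
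8. J. E. Littlewood. *Littlewood's Miscellany*. Cambridge University Press, 1986.
9. K. Takeuchi, M. Kumon and A. Takemura. A new formulation of asset trading games in continuous time with essential forcing of variation exponent. arXiv:0708.0275.
10. V. Vovk. Continuous-time trading and emergence of volatility. arXiv:0712.1483.
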